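\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Simulating Oblivious Protocols in Noisy Planar Networks
with Constant Slowdown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of link noise in wireless networks whose $n$ nodes
lie at known points of the plane, under the protocol model of
interference with a fixed positive guard zone. Receptions are corrupted
independently with a constant probability below $1/2$. We show that
every oblivious noiseless protocol of $T$ slots can be simulated, with
high probability, in $O(T+\log n\,(\log\log n)^7)$ slots, for every
placement of the nodes and every transmission range. We also show that
in a random planar network the histogram of binary data can be computed
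with $\Theta(n)$ transmissions in $\Theta(\sqrt{n/\log n})$ time,
although oblivious protocols need $\Omega(n\log\log n)$ transmissions.
Our protocols are randomized and non-oblivious. They work even if an
adversary, who cannot see future noise or coin tosses, chooses what is
heard in silent and colliding slots.
\end{abstract}

\section{Introduction}
Protocols for in-network computation are usually designed for noiseless
links \cite{Giridhar05,Khude05} and then protected against noise one
function at a time. We ask whether noise has to cost more than a
constant factor at all. Our measures of cost are time and the number of
transmissions.

For random planar networks, Ying et al.\ \cite{Ying06} compute the
histogram with $O(n\log\log n)$ transmissions. Kanoria and Manjunath
\cite{Kanoria07} show that noise does not change the order of the time
for MAX or the histogram, nor of the number of transmissions for MAX.
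They ask whether the factor $\log\log n$ for the histogram is needed.
It is needed when the transmission schedule is fixed in advance, i.e.,
for oblivious protocols \cite{Dutta08,DuttaR08}.

General coding theorems are known in two settings. For point-to-point
networks of degree $d$, Rajagopalan and Schulman \cite{Rajagopalan94}
obtain a slowdown of $O(\log(d+1))$. For single-hop broadcast networks,
Efremenko, Kol and Saxena \cite{EKS18} simulate any oblivious protocol
with constant slowdown by a non-oblivious one. Their theorem does not
extend to multi-hop radio networks on arbitrary graphs, where a slowdown
of $\Omega(\log n)$ can be unavoidable \cite{EKS19}. The multi-hop upper
bounds that we know of are $O(\log n)$ \cite{EKS19} and, for erasures, a
polynomial in $\log d$ and $\log\log n$ \cite{Censor18}.

In this paper we show that constant slowdown is achievable for oblivious
protocols in every planar network under the protocol model, however
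dense the network and however many hops it has. We also show that a
non-oblivious protocol removes the factor $\log\log n$ for the
histogram.

\section{Model and Problem Description}
\label{sec:model}
There are $n$ nodes at arbitrary points of the plane, and the positions
are known to all. Each node has a private input and private coins. In
each time slot a node sends one bit or stays silent. Interference
follows the protocol model \cite{Gupta00}, with range $r$ and a constant
$\Delta>0$. The reception at node $i$ is \emph{clean} if some
transmitter, possibly $i$ itself, is within distance $r$ of $i$ and
every other transmitter is at distance at least $(1+\Delta)r$ from $i$.

In the noiseless network a clean reception delivers the transmitted bit.
A noiseless protocol is \emph{oblivious} if the set of transmitters in
each slot is fixed in advance. The bit sent may depend in any way on the
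sender's input and earlier clean receptions; its coins are treated as
part of its input. To \emph{simulate} the protocol, every node must
output all of its clean receptions.

In the noisy network each pair (node, slot) is \emph{hit} independently
with a constant probability $\epsilon<1/2$. A clean reception that is
not hit delivers the transmitted bit. In every other case the node
receives a bit chosen by an adversary, and is not told that this has
happened. The adversary knows the inputs and everything up to and
including the current slot, but not future hits or coins.

This model includes binary symmetric channels with crossover
probabilities at most $\epsilon$. Silence and collisions are treated as
in \cite{EKS18}. In particular, a node cannot signal by keeping quiet,
which \cite{Kanoria07} also forbids. Unlike \cite{Kanoria07}, we allow
collisions and unused slots, and our adversary is not clairvoyant.
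Implied constants may depend on $\epsilon$ and $\Delta$, but not on $r$
or the placement.

We use three standard codes.

\emph{Repetition.} A bit sent $k$ times is \emph{damaged} at a listener
if at least half of its copies are hit there. This has probability at
most $e^{-\gamma k}$, where $\gamma=2(1/2-\epsilon)^2$. Majority
decoding recovers any undamaged bit that is cleanly received.

\emph{Block codes.} Take an asymptotically good binary code and repeat
each code bit a constant number of times. For any constant $K$, this
sends $O(N)$ bits in $O(N)$ slots so that a listener with clean
receptions fails with probability at most $e^{-KN}$.

\emph{Tree codes} \cite{Schulman96}. For every finite alphabet $Q$, one
can assign to each string over $Q$ a \emph{letter} from another finite
alphabet, with the following property. Encode a string by the letters of
its nonempty prefixes. If two strings of length $t$ first differ in
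position $t-a+1$, their encodings differ in at least $a/2$ places.
Consequently, if minimum distance decoding of $t$ letters first goes
wrong in position $t-a+1$, then at least $a/4$ of the last $a$ letters
were received wrongly.

\subsection{Summary of Results and Organization of the Paper}
Section~\ref{sec:main} proves the coding theorem: $T$ slots of an
oblivious protocol can be simulated in $O(T+\log n\,(\log\log n)^7)$
noisy slots, with polynomially small error. Section~\ref{sec:disc}
discusses its scope. Section~\ref{sec:hist} gives a non-oblivious
histogram protocol for random planar networks that is order optimal in
both time and transmissions.

\section{Simulation in a Noisy Planar Network}
\label{sec:main}
As in \cite{Giridhar05,Ying06,Kanoria07}, we divide the plane into
cells. For a general protocol, however, the work inside the cells cannot
be finished before the work between them begins, since each bit may
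depend on the previous bits of the neighboring cells. A cell must pass
on a bit that it has heard only a constant number of times, so a
constant fraction of these bits may be wrong. We find them afterwards by
\emph{audits} at all time scales, and undo their effects by local
backtracking.

Tile the plane by square cells of side $\min\{1,\Delta\}r/3$, and let
$M$ be the number of occupied cells. Two cells are \emph{neighbors} if
they contain nodes within distance $r$ of each other. Every occupied
cell is its own neighbor and has $O(1)$ neighbors.

A \emph{cell protocol} of length $T$ defines a bit $z(c,\tau)$ for each
occupied cell $c$ and each $\tau\le T$. Let $Z(c,\tau)$ be the list of
the bits $z(c',\tau')$ with $c'$ a neighbor of $c$ and $\tau'<\tau$.
This list determines a node of $c$, the \emph{owner}, and $z(c,\tau)$ is
a function of $Z(c,\tau)$ and the owner's input.

Every oblivious protocol gives a cell protocol. Let $z(c,\tau)$ be the
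bit sent from $c$ in slot $\tau$ if $c$ has exactly one transmitter, and
$0$ otherwise. A cell has diameter less than $\Delta r$, so if it has
two transmitters, neither is cleanly received anywhere. Hence each clean
reception in $c$ equals $z(c',\tau)$ for a neighbor $c'$ that is known
in advance. It therefore suffices to deliver $Z(c,T+1)$ to all nodes of
$c$, for an arbitrary cell protocol.

We next build a graph $G$. Choose a \emph{center} in each occupied cell.
Join the centers of any two distinct neighboring cells by a path through
two new \emph{relay} vertices. These are hosted by two nodes, one from
each cell, that are within range of each other. A node may host several
vertices. The graph $G$ has bounded degree $d$, its edges have length at
most $r$, and each cell holds $O(1)$ vertices.

The \emph{team} of a center is its cell, and the team of a relay is its
host. Color the teams with $O(1)$ colors so that teams of one color are
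more than $(2+\Delta)r$ apart. A \emph{logical slot} consists of one
slot for each color. If exactly one member of the team of $v$ transmits
in the team's slot, all members receive cleanly. If that member is $v$,
so do the neighbors of $v$ in $G$. From now on we count logical slots.

Replace each slot $\tau$ of the cell protocol by four \emph{rounds}. In
every round each vertex outputs a symbol, possibly blank, from a fixed
alphabet $\Sigma$ of bit strings. In the first round the center of $c$
outputs $z(c,\tau)$. In the next two the relays copy these bits along
their paths, in both directions. In the fourth each center outputs the
list of bits from its neighboring cells. After round $4T$ all outputs
are blank. For a vertex $v$, each round is then of one of two kinds.
\begin{itemize}
\item In a \emph{public} round, the output of $v$ is a known function of
the earlier outputs of $v$ and its neighbors.
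\item In a \emph{private} round, the earlier outputs of $v$ determine an
owner in its team. The output is a function of these earlier outputs and
the owner's input.
\end{itemize}
Extend these rules arbitrarily to all strings of symbols.

\subsection{The Simulation Protocol}
The simulation has $N$ \emph{steps}, where $N\ge 8T$ is a power of two.
Let $K$ be a large constant depending only on $\Delta$. The repetition
constants $k_0$ and $k_1$ below are chosen after $K$.

Each vertex $v$ keeps a stack, initially empty, whose entry at height
$s$ is its current guess of its output in round $s$. In each step it
makes one of $q=|\Sigma|+2$ \emph{moves}: push a symbol, pop, or wait.
The moves determine the stack; popping an empty stack has no effect. An
entry for a private round is \emph{false} if it differs from what the
owner would output given the entries beneath it. Whether an entry is
false is fixed when it is pushed, and an owner who knows the moves can
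tell.

Step $t$ at vertex $v$ has four phases.
\begin{enumerate}
\item \emph{Report.} Each team member computes the stack from its
decoded version of the first $t-1$ moves of $v$. If the next round is
private and the member finds that it is the owner, it sends the symbol
for that round.
\item \emph{Move.} Vertex $v$ computes its neighbors' stacks from its
decoded versions of their first $t-1$ moves. Let $h$ be its own height.
It pops if (i) some neighbor has height less than $h-1$, or (ii) one of
its public entries disagrees with the value computed from the lower
entries of these stacks and its own, or (iii) one of its entries is
marked. Otherwise, if every neighbor has height at least $h$, it pushes
the symbol for round $h+1$, as computed or as reported. Otherwise it
waits.
\item \emph{Broadcast.} Vertex $v$ sends the tree code letter of its
first $t$ moves. Its team and its neighbors decode all $t$ moves afresh,
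by minimum distance.
\item \emph{Audits.} For each $j\ge0$ such that $2^j$ divides $t$ and
$t\ge3\cdot2^j$, the team runs an audit of level $j$.
\end{enumerate}
Each bit of a report or a letter is repeated $k_0$ times.

When the level $j$ is understood, we write
\[
L=2^j,\qquad \lambda=j+1,\qquad w_j=\lceil L/\lambda^5\rceil .
\]
Note that $w_j=\Omega(j+1)$.

The audit of level $j$ in step $t$ concerns the entries that were pushed
during steps $t-3L+1,\ldots,t-2L$ and were still on the stack after step
$t-L$. We call these entries \emph{audited}. Each is named by its
position among these $L$ steps, written with $\lambda$ bits. Team
members act on their decoded versions of the first $t-L$ moves only.

The audit consists of $R=\lceil 200Kw_j\rceil$ \emph{trials}. In a
trial, the following exchange takes place for each $i=0,\ldots,j$, with
every bit repeated $k_1\lambda$ times.
\begin{enumerate}
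\item[(a)] Each audited false entry is selected by its owner
independently with probability $2^{-i}$. An owner who has selected any
entries sends the name of one of them.
\item[(b)] Vertex $v$ sends back the name that it has decoded.
\item[(c)] If this is the name of an audited private entry, the owner
answers with one bit that says whether the entry is false. Otherwise $v$
ignores the answer slots.
\end{enumerate}
Parts (b) and (c) are needed because the adversary can invent a name
whenever (a) has silence or a collision. The trial \emph{rings} if $v$
decodes at least one answer ``false'' that it does not ignore. If at
least $R/10$ trials ring, $v$ marks all audited entries that are still
on its stack. The audit is \emph{correct} if it reaches this threshold
exactly when some audited entry is false.

After step $N$, each center sends its lowest $4T$ entries to its cell,
using a block code of length $O(N)$.

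\begin{remark}
Backtracking over tree codes is due to
\cite{Schulman96,Rajagopalan94}. Letting nodes speak out of turn to
report errors follows \cite{EKS18}, and the thinning in (a) follows
\cite{BarYehuda92}. The new task here is to limit the harm done by a
false entry that has already spread to other cells.
\end{remark}

\subsection{Intra-cell Analysis}
We define three kinds of rare events, called \emph{faults}, and show
that everything that goes wrong at a vertex comes soon after a fault. A
fault has a vertex, a time and a level $j$. Its \emph{size} is $2^j$.

A large team is likely always to contain members who decode wrongly.
Only those who are owners, or believe that they are, can do harm. For
$1\le a\le t$, consider the $q^a$ move sequences of length $t$ that
agree with the true sequence of $v$ in the first $t-a$ moves. For each
such sequence and each step $p$ with $t-3a<p\le t+1$, the first $p-1$
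moves determine at most one owner for the next entry. Let $U(v,t,a)$ be
the set of all these owners. It is determined by the end of step $t-a$,
and
\[
|U(v,t,a)|\le(3a+1)q^a ,
\]
whatever the size of the team. Call a letter or a report damaged if one
of its bits is. The faults of $v$ at time $t$ are the following.
\begin{itemize}
\item A \emph{burst} of length $a$, which has level
$\lceil\log_2a\rceil$. Among the letters of steps $t-a+1,\ldots,t$,
either at least $a/4$ of those of $v$ are damaged at some one node of
$U(v,t,a)$, or at least $a/4$ of those of some one neighbor are damaged
at $v$.
\item A \emph{report fault}, which has level $0$. The report slots of
step $t$ are damaged at $v$.
\item An \emph{audit fault} of level $j$. The audit of level $j$ in step
$t$ is incorrect, although $v$ has no burst of length greater than $L$
at time $t$.
\end{itemize}

Let $\delta$ bound the probability that a letter or report is damaged at
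a given node. Given the first $t-a$ steps, a burst of length $a$ has
probability at most
\[
\bigl((3a+1)q^a+d\bigr)\,2^a\delta^{a/4}\le e^{-Ka},
\]
if $k_0$ is large. Also $\delta\le e^{-K}$, and a burst of level $j$ has
length $a\ge w_j$.

Now consider an audit of level $j$, and suppose that there is no burst
of length greater than $L$ at time $t$. A member who is wrong about the
first $t-L$ moves first goes wrong at a position $t-a+1$ with $a>L$. If
it owned an audited entry, or believed that it did, it would lie in
$U(v,t,a)$ and there would be a burst of length $a$. So the owners of
the audited entries know the first $t-L$ moves, and no other member
sends in (a) or (c).

Call a trial \emph{disturbed} if one of its $\lambda(2\lambda+1)$ bits
is damaged at $v$ or at one of these owners, of whom there are at most
$L$. For large $k_1$ and all $j$, this has probability at most
\begin{equation}
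(L+1)\lambda(2\lambda+1)e^{-\gamma k_1\lambda}\le\frac{1}{100L}.
\label{eq:disturbed}
\end{equation}
In an undisturbed trial, each answer that $v$ does not ignore is sent by
the proper owner alone and is decoded correctly. Thus, if no audited
entry is false, only disturbed trials ring.

If $s\ge1$ audited entries are false, take $i\le j$ with
$2^{i-1}<s\le2^i$. In exchange $i$, exactly one of them is selected with
probability
\[
s2^{-i}(1-2^{-i})^{s-1}\ge\frac1{2e}>0.18 .
\]
An undisturbed trial in which this happens rings, and such a trial has
probability at least $0.17$. Selections and hits are independent across
trials. By Hoeffding's inequality, the audit is in either case incorrect
with probability at most $e^{-2(0.07)^2R}\le e^{-Kw_j}$. We have proved
the following.

\begin{lemma}
\label{lem:faults}
At a given vertex and time $t$ there are at most $2^j+2$ possible faults
of level $j$. Each is determined by the end of step $t$. Each has
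probability at most $e^{-Kw_j}$, conditional on any history up to the
end of step $t-2^j$.
\end{lemma}

We next show that a false entry survives for long only after a large
fault. Suppose that the entry pushed by $v$ in step $p$ is false and is
on the stack after step $t$. Put $A=t-p+1$.

If $v$ has no burst at time $p-1$, then in step $p$ the true owner, and
nobody else, sends the right report. So $v$ has a burst at time $p-1$ or
a report fault at time $p$. For $A\le12$ this fault has size at least
$A/12$.

For $A>12$, choose a power of two $L$ with $A/12\le L<A/6$. Let $t'$ be
the multiple of $L$ with $t'-3L<p\le t'-2L$. Then
\[
t'+3L\le p+6L-1<t,
\]
so the entry is audited at level $\log_2L$ in step $t'$. At that time at
most $3L$ entries lie at or above it. Had it been marked, rule (iii)
would have removed it by step $t'+3L$. Hence the audit was incorrect,
and $v$ has a fault of size at least $L$ at time $t'$.

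\begin{lemma}
\label{lem:life}
If a false entry pushed by $v$ in step $p$ is on the stack after step
$t$, then $v$ has a fault of size at least $(t-p+1)/12$ at a time in
$[p-1,t]$.
\end{lemma}

Call step $t$ \emph{good} at $v$ if three conditions hold: $v$ has
correctly decoded the first $t-1$ moves of all its neighbors; its stack
has no false entry before or after the step; and its stack has no marked
entry before the step. Otherwise the step is \emph{bad}. The
\emph{shadow} of a fault of size $L$ at time $t'$ is the interval of
steps $[t',t'+72L]$.

If the first condition fails, there is a burst at time $t-1$. If the
second fails for an entry pushed in step $p$, Lemma~\ref{lem:life} gives
a fault of size $L\ge(t-p)/12$ at a time in $[p-1,t]$, and
$t-p+1\le13L$.

If the third fails, the mark was made by an audit of some level
$\log_2L$ in a step $t'$ with $t'<t\le t'+3L$. If that audit was
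incorrect, there is a fault of size at least $L$ at time $t'$. If it was
correct, a false entry pushed in $(t'-3L,t'-2L]$ was on the stack after
step $t'-L$. Lemma~\ref{lem:life} then gives a fault of size at least
$L/12$ at a time in $[t'-3L,t']$, which is at most $6L$ steps before
$t$. In all cases $t$ is in the shadow of the fault.

\begin{lemma}
\label{lem:shadow}
Every step that is bad at $v$ lies in the shadow of a fault of $v$.
\end{lemma}

It remains to count slots and transmissions. An audit of level $j$ takes
$O(w_j\lambda^3)$ slots, so all audits together take
\[
\sum_{j\ge0}\frac{N}{2^j}\,
O\!\left(\frac{2^j}{(j+1)^2}+(j+1)^3\right)=O(N)
\]
slots. The other phases also take $O(N)$.

A member who transmits on the basis of wrongly decoded moves lies in
$U(v,t,a)$ for some burst of length $a$, where $t$ is the time of its
latest decoding. In any slot, the expected number of such members is at
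most $\sum_a(3a+1)q^ae^{-Ka}=O(1)$.

Among the remaining members, two or more can transmit together only in
an audit. Their number is then at most $L$, and either the trial is
disturbed or a false entry is audited. The first event has probability
$O(1/L)$ by (\ref{eq:disturbed}). By Lemmas~\ref{lem:faults}
and~\ref{lem:life}, the second has probability at most
\[
3L\sum_{i\ge\max\{0,j-3\}}(2^i+2)e^{-Kw_i}=O(1/L)
\]
for large $K$. So each team makes $O(1)$ expected transmissions per
slot.

\begin{lemma}
\label{lem:cost}
The simulation takes $O(N)$ slots, and its expected number of
transmissions is $O(NM)$.
\end{lemma}

\subsection{Inter-cell Analysis}
Following \cite{Rajagopalan94}, we trace any lack of progress to a
single path through space and time. Let $h_v(t)$ be the height of the
stack of $v$ after step $t$. Let $g_v(t)$ be the length of its longest
initial segment that agrees with the noiseless outputs of $v$, and put
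\[
\Phi_v(t)=2g_v(t)-h_v(t)\le g_v(t).
\]
A move changes $\Phi_v$ by at most $1$. We claim that if step $t$ is
good at $v$, then
\begin{equation}
\Phi_v(t)\ge\Phi_u(t-1)+1
\label{eq:progress}
\end{equation}
for some vertex $u$ that is equal or adjacent to $v$.

If $\Phi_v$ increases, take $u=v$. Otherwise there are three cases.
Quantities without a time refer to time $t-1$, and $g=g_v$, $h=h_v$.
\begin{enumerate}
\item \emph{$v$ pops and $g=h$.} The cause is (i) or (ii), and neither
is possible if $g_u\ge h-1$ for all neighbors $u$. So some neighbor has
$\Phi_u\le g_u\le h-2$, while $\Phi_v(t)=h-1$.
\item \emph{$v$ pushes and the new stack is not entirely correct.} Entry
$g+1$ is wrong, and the entries beneath it are right. It is not false,
so it is public. It agrees with the value computed from the first $g$
entries of the neighbors' stacks, so some neighbor has $g_u\le g-1$.
Since $h_u\ge h$, we get $\Phi_u\le\Phi_v-2$, while
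$\Phi_v(t)=\Phi_v-1$.
\item \emph{$v$ waits.} If $g=h$, some neighbor has
$\Phi_u\le h_u=h-1=\Phi_v-1$. If $g<h$, the argument of the previous
case gives a neighbor with $g_u\le g-1$. Since $h_u\ge h-1$, again
$\Phi_u\le\Phi_v-1$.
\end{enumerate}
This proves (\ref{eq:progress}).

A \emph{path} is a sequence $v_1,\ldots,v_N$ in which consecutive
vertices are equal or adjacent. Its bad steps are the $t$ that are bad
at $v_t$. Build a path backwards from $v_N=v$, taking $v_{t-1}=u$ from
(\ref{eq:progress}) at a good step and $v_{t-1}=v_t$ at a bad one. Along
this path $\Phi$ starts at $0$, gains at least $1$ in a good step and
loses at most $1$ in a bad step.

\begin{lemma}
\label{lem:path}
If no path has more than $N/4$ bad steps, then $g_v(N)\ge N/2\ge4T$ for
every vertex $v$.
\end{lemma}

A direct union bound over paths fails. A fault of size $L$ casts a
shadow of length $\Theta(L)$, but our bound on its probability is only
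$e^{-o(L)}$. We therefore use the geometry, and count paths separately
for each level at the resolution of that level.

Fix the last vertex of the path and a level $j\le\log_2N$. Cut time into
$N/L$ blocks of $L$ steps, and cut the plane into squares of side $Lr$.
The \emph{outline} of a path is the sequence of squares that contain
$v_L,v_{2L},\ldots,v_N$. Consecutive squares are equal or touch, so
there are at most $9^{N/L}$ outlines.

For a fixed outline, call block $b$ \emph{spoiled} if a fault of level
$j$ occurs during it at a vertex within distance $72Lr$ of the $b$th
square. There are $O(L^2)$ such vertices, and hence $O(L^4)$ possible
faults. By Lemma~\ref{lem:faults}, conditional on any history up to the
end of block $b-2$, block $b$ is spoiled with probability at most
\[
O(L^4)\,e^{-Kw_j}\le e^{-Kw_j/2}
\]
for large $K$. Thus any $k$ given blocks of the same parity are all
spoiled with probability at most $e^{-kKw_j/2}$.

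Suppose that $t$ is in the shadow of a fault of level $j$ that occurs at
$v_t$ during block $b$. Then $-L<t-bL\le72L$. So $v_t$ is within
distance $72Lr$ of $v_{bL}$, and block $b$ is spoiled for the outline of
the path. Each block accounts in this way for at most $73L$ values of
$t$.

Consequently, if a path has more than $N/(8\lambda^2)$ steps in shadows
of level $j$, its outline has more than $N/(1168\lambda^2L)$ spoiled
blocks of one parity. Take a union bound over outlines and sets of
blocks, and use $w_j\ge L/\lambda^5$. Such a path exists with
probability at most
\[
18^{N/L}\exp\!\left(-\frac{KN}{2336\,\lambda^7}\right)
\le e^{-N/\lambda^7}.
\]
One large $K$ serves for all $j$, because $\lambda^7/L$ is bounded.

Finally, $\sum_{\lambda\ge1}1/(8\lambda^2)<1/4$. We sum over the levels
and the $O(n)$ last vertices, and apply Lemma~\ref{lem:shadow}.

\begin{lemma}
\label{lem:perc}
The probability that some path has more than $N/4$ bad steps is at most
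$O(n)\,e^{-\Omega(N/\log^7N)}$.
\end{lemma}

Outside this event, the lowest $4T$ entries of every center are correct.
The last broadcast then gives $Z(c,T+1)$ to all nodes of every cell $c$,
except with probability $ne^{-N}$. Lemmas~\ref{lem:cost},
\ref{lem:path} and~\ref{lem:perc}, with $N$ rescaled by a constant
factor, give our main result.

\begin{theorem}
\label{thm:main}
Fix $\epsilon<1/2$ and $\Delta>0$ in the model of
Section~\ref{sec:model}. Consider any placement of $n$ nodes in the
plane, any range $r$, and any oblivious protocol of $T$ slots, or more
generally any cell protocol of length $T$. For every
$N\ge\max\{T,2\}$, a randomized non-oblivious protocol simulates it in
the noisy network in $O(N)$ slots, with $O(NM)$ expected transmissions
and error probability at most
\[
O(n)\,e^{-\Omega(N/\log^7N)}.
\]
In particular, for every constant $\beta$, error probability
$n^{-\beta}$ is achieved in $O(T+\log n\,(\log\log n)^7)$ slots.
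\end{theorem}

In the random planar networks of \cite{Kanoria07}, a function that
depends on all the inputs needs $T=\Omega(\sqrt{n/\log n})$, so the
additive term is negligible. The time taken by an oblivious noiseless
protocol for any such function is thus achievable with noise, up to a
constant factor.

\section{Discussion}
\label{sec:disc}
\subsection{The hypotheses}
The simulation cannot be oblivious. With all nodes in one cell,
collecting the $n$ input bits takes $n$ noiseless slots, but an
oblivious noisy protocol needs $\Omega(n\log\log n)$ \cite{Goyal05}. In
closely related models, constant slowdown is impossible on arbitrary
graphs \cite{EKS19}, and it is impossible for unrestricted adaptive
protocols even on a single hop \cite{EKPS25}. Theorem~\ref{thm:main}
does cover the non-oblivious schedules that form cell protocols, in
which the bits sent in neighboring cells determine who speaks next.

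\subsection{Pipelining and sparse protocols}
Let $T$ be polynomial in $n$, and cut an oblivious protocol into windows
of $W=\Theta(\log n\,(\log\log n)^7)$ slots, with a large implied
constant. Apply Theorem~\ref{thm:main} to each window in turn, treating
earlier receptions as inputs. With high probability the receptions of
slot $\tau$ are then available at time $O(\tau+W)$, as pipelined
computation requires.

Only the cells that have a transmitter in the window, and their
neighbors, need to take part. The expected number of transmissions is
therefore $O(W)$ for each pair (cell, window) in which the original
protocol transmits.

\section{Minimizing the Transmissions of Histogram Computation}
\label{sec:hist}
Now let the nodes be uniformly distributed in the unit square, each
holding a bit $x_i$. A sink node must learn $\sum_ix_i$. In this section
we use the range $r_n=\sqrt{13.75\ln n/n}$ and the cells of
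\cite{Kanoria07}. These form a square grid with
$\Theta(\sqrt{n/\log n})$ rows. Nodes in the same cell, or in cells that
share a side, are within range. With probability $1-o(1)$ every cell has
$\Theta(\log n)$ nodes \cite[Lemma~1]{Kanoria07}, \cite{Xue04}. Fix such
a placement, give each cell a center, with the sink among them, and
share time between the cells by coloring, as before.

Consider a cell with $m$ nodes, and let $x$ be the string of their bits.
Apply Theorem~\ref{thm:main}, with $N=m$, to these nodes alone and to
the protocol in which each sends its bit in turn. This takes $O(m)$
slots and $O(m)$ expected transmissions. For large $n$, it gives the
center a string $y$ that equals $x$ except with probability $m^{-3}$.

A union bound over the cells needs error $e^{-Km}$ for a large constant
$K$, which is more than Theorem~\ref{thm:main} provides. So we verify
$y$ and retransmit only if it is rejected, in the spirit of
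\cite{Yamamoto79}. The verification combines isolating families, as in
\cite{Komlos85}, with Gallager's use of many independent listeners
\cite{Gallager88}.

For $0\le j\le\log_2m$, a \emph{test} of level $j$ is a sequence of
$2^j$ nodes of the cell. It \emph{isolates} a set $S$ if exactly one of
its terms lies in $S$. The level of a nonempty set $S$ is the $j$ with
$m/2<2^j|S|\le m$. Let $\nu_j$ be the power of two with
\[
100(j+1)m/2^j\le\nu_j<200(j+1)m/2^j .
\]
Then $\sum_j(j+1)\nu_j=O(m)$.

A uniformly random test of level $j$ isolates a given set of level $j$
with probability at least $1/(2e)>1/6$. By Hoeffding's inequality, fewer
than $\nu_j/12$ of $\nu_j$ independent tests do so with probability at
most $e^{-\nu_j/72}$. The number of sets of level $j$ is at most
$(e2^j)^{m/2^j}\le e^{\nu_j/100}$. We can therefore fix $\nu_j$ tests of
each level $j$ so that every set of level $j$ is isolated by at least
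$\nu_j/12$ of them.

Choose $V$ nodes as \emph{voters}, where $V$ is a power of two in
$(m/2,m]$. If $\nu_j\le V$, give each voter one test of level $j$, so
that each test goes to $V/\nu_j$ voters. Otherwise divide the tests
evenly, which gives each voter at most $400$. In both cases, for every
set of level $j$, at least $V/12$ voters hold a test that isolates it.

Let $S=\{i:x_i\ne y_i\}$. The verification has five steps. The first
three use block codes of length $O(m)$ with failure probability
$e^{-Km}$.
\begin{enumerate}
\item The center sends $y$, so each node learns whether it is in $S$.
\item Each test has its own $O(m)$ slots. In them, each node of $S$ that
occurs in the test sends its first position in the test. The center
decodes one position for each test.
\item The center sends the list of decoded positions. This list has
$\sum_jj\nu_j=O(m)$ bits.
\item For each test of level $j$, the node in the listed position says
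whether it is in $S$. It repeats this bit $k_2(j+1)$ times, where $k_2$
is a constant.
\item Each voter sends, $k_2$ times, the OR of the answers that it
decoded for its tests. The center rejects $y$ if at least $V/24$ of the
decoded votes are $1$.
\end{enumerate}

Except with probability $O(m)e^{-Km}$, all nodes decode steps 1 and 3
correctly, and the center decodes every isolating test correctly. Then
each answer in step 4 is truthful and has a single sender, and each
isolating test is answered by a node of $S$.

Call a voter \emph{unlucky} if the answer to one of its tests is damaged
at the voter, or its vote is damaged at the center. These events depend
on disjoint sets of hits for different voters, so they are independent.
Each has probability at most
\[
\eta=e^{-\gamma k_2}+400\sum_{j\ge0}e^{-\gamma k_2(j+1)}.
\]
For large $k_2$, the probability that at least $V/24$ voters are unlucky
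is at most $2^V\eta^{V/24}\le e^{-Km}$. Suppose that fewer are unlucky.
If $S$ is empty, only unlucky voters yield a $1$, and $y$ is accepted.
If $S$ is nonempty, more than $V/12-V/24$ voters yield a $1$, and $y$ is
rejected. Note also that step 2 is silent when $S$ is empty.

\begin{lemma}
\label{lem:verify}
For every constant $K$, the center of a single-hop network of $m$ nodes
can test whether $y=x$ in $O(m^2)$ slots. Except with probability
$O(m)e^{-Km}$, its verdict is right and, if $y=x$, only $O(m)$
transmissions are made.
\end{lemma}

The center announces the verdict $\Theta(m)$ times. After a rejection,
each node repeats its bit $\Theta(m)$ times in slots reserved for it,
and the center replaces $y$ by the decoded bits. With suitable
constants, the center now knows $x$ except with probability
$O(m)e^{-Km}$. For large $K$ this is below any given negative power of
$n$.

The cell uses $O(m^2)$ slots, and so never makes more than $O(m^3)$
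transmissions. Once $y$ is formed, it makes more than $O(m)$ with
probability at most $m^{-3}+O(m)e^{-Km}$. Its expected number of
transmissions is therefore $O(m)$.

To bound the total with high probability, process the cells in
$B=\lceil n^{1/4}\rceil$ nearly equal batches, one after another. A
batch makes at most $O(n\log^2n/B)$ transmissions, and $O(n/B)$ in
expectation given the earlier batches. By Azuma's inequality the total
is $O(n)$ except with probability $e^{-\Omega(B/\log^4n)}$. The time
taken is $O(B\log^2n)=o(\sqrt{n/\log n})$.

It remains to add up the counts of the cells. We adapt the sub-stages
and the bit-serial addition of \cite[Section~V]{Kanoria07}. Group the
rows into bands of at most $\ell=\lceil\log n\rceil$ consecutive rows,
all but one of them full. In each band, pass running sums along every
column to the first row, with a block code of length $O(\log n)$ on each
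hop. This takes $O(\log^2n)$ slots and $O(n)$ transmissions, and its
error can be made smaller than any given negative power of $n$.

The first rows of the bands, together with the column of the sink, form
a tree rooted at the sink. It has $O(n/\log^2n)$ centers and depth
$O(\sqrt{n/\log n})$. Cut it into layers of depth $\ell^2$, with
consecutive layers sharing their boundary, and process the deepest layer
first. Without noise, the subtree sums in a layer are computed by an
oblivious protocol in $O(\ell^2)$ slots. Each center sends its sum with
the least significant bit first, starting one logical slot after the
centers one level deeper.

Apply Theorem~\ref{thm:main}, with $N=\Theta(\ell^2)$, to the network
formed by the centers of the layer. The error is $n^{-\omega(1)}$. Each
center is in at most two layers, and so transmits in $O(\log^2n)$ slots.
All layers together take $O(\sqrt{n/\log n})$ slots and $O(n)$
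transmissions.

Both orders are optimal, even for non-oblivious protocols with error
$1/3$. Consider the adversary that always supplies $0$. Information then
travels at most $(1+\Delta)r_n$ per slot, which gives the bound on time.
Next fix the hits and coins, and take two inputs that differ only at a
node $i$ other than the sink. If $i$ stays silent on both, the sink errs
on one of them. On a uniformly random input, $i$ therefore transmits
with probability at least $1/6$. So $\Omega(n)$ transmissions are needed
in expectation.

\begin{theorem}
\label{thm:hist}
Fix $\epsilon<1/2$, $\Delta>0$ and $\beta>0$ in the model of
Section~\ref{sec:model}. With probability $1-o(1)$, a random planar
network with range $r_n$ has a randomized non-oblivious protocol that
computes the histogram of binary data with error at most $n^{-\beta}$,
in $O(\sqrt{n/\log n})$ slots. It makes $O(n)$ transmissions, both in
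expectation and with probability at least $1-n^{-\beta}$. The time and
the expected number of transmissions are optimal up to constant factors.
\end{theorem}

The upper bounds apply to every symmetric function of the data. These
include parity and majority, for which oblivious protocols need
$\Omega(n\log\log n)$ transmissions \cite{Dutta08,DuttaR08}.

\section{Conclusion}
In planar networks under the protocol model, a non-oblivious simulation
runs any oblivious protocol over noisy links with constant slowdown and
a nearly logarithmic additive delay. The gap left in \cite{Kanoria07}
for the histogram closes at $n\log\log n$ for oblivious protocols
\cite{Dutta08}, and at $n$ when the schedule may react to the noise.

We do not know whether the additive term can be lowered to $O(\log n)$,
or whether the results hold against a clairvoyant adversary. We have
also ignored computational cost. In particular, our tree codes are
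decoded by exhaustive search.

\end{document}
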